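# Precision Can Replace Width for Every Target: A Universal Width–Bits Law in Neural Approximation and Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The known optimal tradeoffs between network width and parameter precision concern the worst function in a smoothness class. We prove a tradeoff that holds for each target separately. Consider any fixed-depth network of width $N$ with polynomially bounded parameters and a standard activation, such as ReLU, tanh or GELU. For every $\eta>0$, its clipped output is reproduced uniformly, to any prescribed inverse-polynomial accuracy, by a fixed-depth Dyadic–Triangular Activation network of width $n$ with $B$ bits per parameter, whenever $n\ge C$, $B\ge2$ and $n^2B\ge CN^{2+\eta}$. The exponent $2$ is optimal. A fully connected network with $W$ weights can also be compressed into an architecture of fixed size with $\mathcal O(W^{1+\eta})$ bits. Approximation and regression exponents therefore pass from wide networks to networks of fixed size with arbitrarily small loss. In particular, Barron functions of $d$ variables are approximated to $L^2$ error $\varepsilon$ by $\mathcal O(d^2)$ neurons with $\mathcal O((d/\varepsilon^2)^{1+\eta})$ bits per parameter, with constants independent of $d$.

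## 1 Introduction

The risk of least squares over a finite class $\mathcal G$, given $M$ observations, is bounded by a multiple of the squared approximation error plus $M^{-1}\log\#\mathcal G$. For fixed-depth networks of width $n$ with $B$ bits per parameter, $\log\#\mathcal G\lesssim n^2B$. The estimation cost thus depends on width and precision only through one product. Li, Shen, Yang and Zhang (2026) asked whether precision can make up for missing neurons without harming statistical accuracy. For their Dyadic–Triangular Activation, $\mathtt{DTA}$, they proved that the optimal error over the unit $\beta$-Hölder ball, $\beta\le1$, has order $(n^2B)^{-\beta/d}$.

Their networks locate the input in a grid and read a stored value. This is optimal over a Hölder ball, but it spends $\varepsilon^{-d/\beta}$ bits on every target, and many targets are far cheaper. A Barron function, for example, is close to an average of about $\varepsilon^{-2}$ ridge functions, a large fraction of which may be active at each input. To keep this advantage, a few neurons must carry out the computation of many, with a bounded number of layers and almost no extra bits. We show that they can.

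### 1.1 Main contributions

Theorem 2.1 states that

$$
n^2B\gtrsim N^{2+\eta}\quad\Longrightarrow\quad
\begin{array}{c}\text{every standard fixed-depth network of width }N\text{ is simulated}\\ \text{by a fixed-depth }\mathtt{DTA}\text{ network of width }n\text{ with }B\text{ bits.}\end{array}
$$

This covers the whole curve from constant width to ternary weights, and assumes nothing about the target. Theorem 2.2 gives a version whose constants do not depend on the dimension or the depth. Corollaries 2.4–2.6 derive approximation and regression rates, including the optimal exponents, up to arbitrarily small loss, for Barron and compositional functions.

The proof stores many neurons in one integer, as residues modulo distinct primes. It rests on three observations.

- The exponential branch of $\mathtt{DTA}$ evaluates any polynomial modulo an integer in a bounded number of layers, with precision nearly linear in the length of the coefficient list.
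- One polynomial applies a separate lookup table to every residue. It can also lift small residues from $p$ to a high power of $p$.
- After lifting, multiplication by one rational number, followed by rounding, applies an arbitrary block of a weight matrix.

### 1.2 Related work and comparison

**Fixed-size approximation.** Universal architectures of fixed size go back to Maiorov and Pinkus (1999). Elementary ones are due to Yarotsky (2021) and Shen, Yang and Zhang (2022). The quantitative results in Table 1 all encode a table of local values or polynomials. Fan et al. (2026) use the Chinese remainder theorem to store such a table and retrieve the entries of one cell. We use it to compute on all entries at once. For networks of growing size, the bit complexity of Barron approximation is studied by Mao and Xu (2026).

| Reference | Targets | Width | Bit budget |
|---|---|---|---|
| Fan et al. (2026) | Hölder, $\beta\ge1$ | fixed | $\varepsilon^{-2d/\beta}\log(1/\varepsilon)$ (log-magnitude) |
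| Cheng et al. (2026) | Hölder, $\beta\le1$ | $d$ | $\varepsilon^{-d/\beta}$ |
| Li et al. (2026) | Hölder, $\beta\le1$ | $n\ge2d+3$ | $n^2B\asymp\varepsilon^{-d/\beta}$ |
| This paper | any standard network of width $N$ | $n\ge C$ | $n^2B\asymp N^{2+\eta}$ |
| This paper | compositions of $k$-variate maps | $n\ge C$ | $n^2B\asymp\varepsilon^{-k/\beta-\eta}$ |
| This paper | Barron | $Cd^2$ | $B\asymp(d/\varepsilon^2)^{1+\eta}$ |

*Table 1. Sufficient budgets at fixed depth. On Hölder balls with $\beta\le1$, the second and third rows remain sharper than our results, since they have no loss $\eta$.*

**Simulation by narrow networks.** Vardi, Yehudai and Shamir (2022) simulate wide ReLU networks by narrow ones, also by storing many values in one number. Their depth grows with the original width. Ours does not.

**Arithmetic on long integers.** Evaluating a polynomial by one long multiplication is an idea of Bshouty; see Lürwer-Brüggemeier and Ziegler (2008). It uses integers of length quadratic in the degree, which Lemma 3.2 makes nearly linear through Kronecker substitution. Packing by residues and extracting $p$-adic digits by polynomials come from homomorphic encryption (Cheon et al., 2013; Halevi and Shoup, 2015). Reading a linear form in residues from a fractional part is familiar from parallel division (Beame, Cook and Hoover, 1986). We also use the staircase of Li et al. (2026), and shifted grids as in Lu et al. (2021) and Yarotsky (2021).

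## 2 Setting and main results

### 2.1 Activations and network convention

Let $\tau(u)=\operatorname{dist}(u,2\mathbb Z)$. The activation of Li et al. (2026) is

$$
\mathtt{DTA}(u)=\begin{cases}2^u-1,&u<0,\\ \tau(u),&u\ge0.\end{cases}
$$

Depth counts hidden layers. The class $\mathcal D(n,L,B)$ consists of the fully connected $\mathtt{DTA}$ networks of width at most $n$ and depth at most $L$ whose parameters all lie in $2^{-j}\mathbb Z\cap(-2^{i+1},2^{i+1})$, for some integers $i,j\ge0$ with $i+j+2\le B$. At $B=2$ the parameters lie in $\{-1,0,1\}$. Networks are evaluated in exact real arithmetic. We write $\operatorname{clip}(u)=\max\{-1,\min\{1,u\}\}$ and $u_+=\max\{u,0\}$. Uniform norms of functions are taken over $[0,1]^d$.

A continuous function $\sigma:\mathbb R\to\mathbb R$ is a *standard activation* if it has two properties:

1. On each of $(-\infty,0]$ and $[0,\infty)$ it is smooth, and each derivative of positive order is bounded.
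2. For some affine functions $\lambda_\pm$ and some $c>0$, $\sigma(u)-\lambda_\pm(u)=\mathcal O(e^{-c|u|})$ as $u\to\pm\infty$.

Examples are ReLU, leaky ReLU, ELU, the logistic sigmoid, tanh, softplus, GELU, SiLU and the identity.

A $\sigma$-network is a map $\phi=F_{L+1}\circ\dots\circ F_1$, where $F_\ell(z)=\sigma(\mathbf W_\ell z+\mathbf c_\ell)$ for $\ell\le L$ and $F_{L+1}$ is affine. Its layer dimensions are $N_0=d,N_1,\dots,N_L,N_{L+1}=1$. Let $\kappa(\phi)$ be the maximum of the depth $L$, the magnitudes of all parameters, and the $\ell^\infty$ Lipschitz constants of all compositions $F_j\circ\dots\circ F_i$. At fixed depth, polynomially bounded parameters give polynomially bounded $\kappa$.

### 2.2 Simulation theorems

**Theorem 2.1 (Width–bits law for every target).** *Fix a standard activation $\sigma$, integers $d,L\ge1$, and numbers $A\ge1$, $\eta\in(0,1)$. There is a constant $C$ with the following property. Let $N\ge2$, and let $\phi$ be a $\sigma$-network of width at most $N$ and depth at most $L$, with parameters bounded by $N^A$. For all integers $n,B$ with*

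$$
n\ge C,\qquad B\ge2,\qquad n^2B\ge CN^{2+\eta},\tag{2.1}
$$

*some $\psi\in\mathcal D(n,C,B)$ satisfies $\|\operatorname{clip}\phi-\operatorname{clip}\psi\|_\infty\le N^{-A}$.*

The main step is the next theorem. Its part (b) is stronger than part (a) when the layers have unequal sizes, as in a shallow network.

**Theorem 2.2 (Simulation at any dimension and depth).** *For every standard $\sigma$, $A\ge1$ and $\eta\in(0,1)$ there is $C=C(\sigma,A,\eta)$ with the following property. Let $N\ge2$, and let $\phi$ be a $\sigma$-network of depth $L$ with $N_0,\dots,N_L\le N$ and $\kappa(\phi)\le N^A$. Then $\phi$ is within $N^{-A}$, in the uniform norm, of a member of each of these classes:*

*(a) $\mathcal D\big(Cd(n+d),\ CL,\ CN^{2+\eta}/n^2\big)$, for every integer $1\le n\le N$;*

*(b) $\mathcal D\big(Cd^2,\ CL,\ CWN^\eta\big)$, where $W=\max_\ell N_{\ell-1}N_\ell$.*

**Proposition 2.3 (Lower bound).** *Take $\sigma=\mathrm{ReLU}$, $d=1$, $A=3$, and $L$ a sufficiently large absolute constant. If $N$ is large and every $\phi$ in Theorem 2.1 is approximated as stated there by a member of $\mathcal D(n,L',B)$, then $n^2L'B\gtrsim N^2\log N$.*

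Thus only the factor $N^\eta/\log N$ in (2.1) could be removed.

### 2.3 Approximation rates

In the next statement, $\|\cdot\|$ is either the uniform norm or the $L^p(\mu)$ norm for a probability measure $\mu$ and $p\ge1$.

**Corollary 2.4 (Transfer of rates).** *Let $f:[0,1]^d\to[-1,1]$. Suppose that, for every $N\ge2$, some $\phi$ as in Theorem 2.1 satisfies $\|f-\phi\|\le C_0N^{-2\gamma}$. For every $\gamma'\in(0,\gamma)$ there is $C=C(\sigma,d,L,A,C_0,\gamma,\gamma')$ such that*

$$
\min_{\psi\in\mathcal D(n,C,B)}\|f-\operatorname{clip}\psi\|\le C(n^2B)^{-\gamma'}\qquad(n\ge C,\ B\ge2).
$$

*In particular, $\gamma=\beta/k$ is allowed for compositions of a fixed number of maps between unit cubes of fixed dimensions, if each coordinate depends on at most $k\le d$ variables and lies in the unit $\beta$-Hölder ball, $\beta\ge1$. No exponent larger than $\beta/k$ holds uniformly over that class.*

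Let $\Omega=\{x:|2x-\mathbf 1|_2\le1\}$ be the ball inscribed in the cube. The *Barron ball* $\mathcal B$ is the uniformly closed convex hull of the functions

$$
\pm\tfrac13\big(\omega\cdot(2x-\mathbf 1)+c\big)_+,\qquad|\omega|_2=1,\quad|c|\le2,\tag{2.2}
$$

on $\Omega$. Its members are bounded by one.

**Corollary 2.5 (Barron functions at fixed size).**

*(a) For every $\eta\in(0,1)$ there is $C=C(\eta)$ such that the following holds in every dimension. For each $f\in\mathcal B$, each probability measure $\mu$ on $\Omega$ and each $\varepsilon\in(0,1/2]$, some $\psi\in\mathcal D\big(Cd^2,C,C(d/\varepsilon^2)^{1+\eta}\big)$ satisfies $\|f-\psi\|_{L^2(\mu)}\le\varepsilon$.*

*(b) Fix $d\ge2$ and put $\gamma=\frac12+\frac3{2d}$. For every $\gamma'<\gamma$, some fixed width and depth give worst-case $L^2(\Omega)$ error $\mathcal O(B^{-\gamma'})$ over $\mathcal B$. At any fixed width and depth, that error is at least of order $B^{-\gamma}$.*

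### 2.4 Sampling model and the regression rate

We observe $Y_i=f(X_i)+\xi_i$ for $1\le i\le M$, where $|f|\le1$. The $X_i$ are i.i.d. with a law $\mu$ of bounded density on $[0,1]^d$. The $\xi_i$ are i.i.d., centered, sub-Gaussian and independent of the design.

**Corollary 2.6 (Regression).** *Assume (2.1), and let $\widehat f$ be a measurable least squares estimator over the clipped members of $\mathcal D(n,C,B)$. Then*

$$
\mathbb E\|\widehat f-f\|_{L^2(\mu)}^2\le8\inf_\phi\|\phi-f\|_{L^2(\mu)}^2+8N^{-2A}+C'\frac{n^2B}{M}.
$$

*The infimum runs over all $\phi$ in Theorem 2.1, and $C'$ depends only on $C$, $d$ and the noise level. For the targets and architectures of Corollary 2.4 (in the uniform or $L^2(\mu)$ norm) and Corollary 2.5(b) (with $\mu$ supported on $\Omega$), the choice $n^2B\asymp M^{1/(2\gamma'+1)}$ gives risk $\mathcal O(M^{-2\gamma'/(2\gamma'+1)})$.*

As $\gamma'\uparrow\gamma$, the risk exponents tend to $2\beta/(2\beta+k)$ for compositions and to $(d+3)/(2d+3)$ for the Barron ball. These are the minimax exponents (Schmidt-Hieber, 2020; Parhi and Nowak, 2023).

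## 3 Proof of Theorem 2.2

We reduce the problem to arithmetic on long integers, simulate one layer there, and then return to real inputs.

### 3.1 Integer programs

A *program* acts on a specified set of integer inputs and holds a list of integer registers $X_j$. Each round replaces the list by a new one. Every new entry is the result of one of two instructions:

$$
\text{(I1)}\quad\Big\lfloor\frac{c_0+\sum_jc_jX_j}{P}\Big\rfloor,\qquad\qquad
\text{(I2)}\quad E_{k,Q}(X)=\sum_{i=0}^{k-1}\frac{(k-1)!}{i!}X^iQ^{k-1-i}.
$$

Here $c_j$, $P\ge1$, $Q\ge1$ and $k\ge2$ are integer constants. In (I2), the register $X$ must satisfy $X\ge0$ and $16X^k\le Q$.

The *width* of a program is its largest number of registers, and its *length* is its number of rounds. It has *word length* $b$ if its width, all register values, and all the numbers $c_j$, $P$ and $k!Q^k$ have magnitude at most $2^b$.

**Lemma 3.1 (Exact realization).** *A program of width $n$, length $\ell$ and word length $b$ is computed exactly on its inputs by a $\mathtt{DTA}$ network of width $\mathcal O(n)$ and depth $\mathcal O(\ell)$, with $\mathcal O(b)$ bits per parameter. The constants are absolute.*

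*Proof.* Let $H\ge2$ be a power of two. For $|u|\le H$,

$$
u=2H\,\mathtt{DTA}\Big(\frac12+\frac u{2H}\Big)-H,\qquad|u|=H-H\,\mathtt{DTA}\Big(1+\frac uH\Big),\qquad\tau(u)=\mathtt{DTA}(u+H).\tag{3.1}
$$

Also $2^u=2+2\,\mathtt{DTA}(u-1)$ for $u\le1$. For a power of two $\delta\le1/4$, define the staircase

$$
S_\delta(u)=u-1+\tau\Big(\tau(u)+\frac12+\frac{\tau(u+\delta)-\tau(u)}{2\delta}\Big).
$$

Suppose the fractional part $v$ of $u$ is at most $1-\delta$. The argument of the outer $\tau$ is then $1+v$ or $1-v$, according to the parity of $\lfloor u\rfloor$. Hence $S_\delta(u)=\lfloor u\rfloor$.

For (I1), add $1/2$ to the numerator. The quotient keeps its integer part, and its fractional part lies in $[\frac1{2P},1-\frac1{2P}]$. Round the coefficients of this affine function to multiples of $2^{-4b-3}$. This changes its value by at most $(n2^b+1)2^{-4b-3}\le\frac1{4P}$. Applying $S_\delta$ with $\delta=2^{-b-2}$ gives the exact result.

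For (I2), we have $X/Q\le1/16$, so Taylor's formula gives

$$
0\le(k-1)!\,Q^{k-1}e^{X/Q}-E_{k,Q}(X)\le2X^k/Q\le1/8.
$$

Write $e^{X/Q}=2^{\theta X}$ and round $\theta$ down to a multiple of $2^{-2b-3}$. The slope of $2^u$ is less than one on the relevant interval, so the scaled exponential changes by at most $1/8$. Adding $1/2$ and applying $S_{1/4}$ gives $E_{k,Q}(X)$.

Each instruction thus uses a bounded number of neurons with $\mathcal O(b)$-bit parameters. We equalize depths using the first identity in (3.1). Between rounds, two affine maps are merged. Each merged parameter is a sum of at most $n+1$ products of two parameters, so it still has $\mathcal O(b)$ bits. ∎

Instruction (I1) provides copies, integer linear combinations, and remainders modulo constants. Products of nonnegative registers follow from

$$
X^2=E_{3,Q}(X)-2QX-2Q^2,\qquad2XY=(X+Y)^2-X^2-Y^2.
$$

The word length needed is proportional to that of the operands.

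### 3.2 Polynomial evaluation

In Sections 3.2–3.4, $q\ge2$ and $r\ge1$ are integers, and implied constants depend only on $r$. We may apply a lemma with $r$ replaced by a larger number depending only on $r$. A map *costs* $b$ if it is computed by a program of width $\mathcal O(1)$, length $\mathcal O(1)$ and word length $\mathcal O(b)$. Later $q$ will be a small power of $N$, so it matters that the exponents of $q$ below do not depend on $r$.

**Lemma 3.2 (Polynomial evaluation).** *Let $P\ge q$, and let $h\in\mathbb Z[X]$ have degree less than $D$, where $1\le D\le q^r$. The map $X\mapsto h(X)\bmod P$ on $\{0,\dots,P-1\}$ costs $q^2D\log P$.*

*Proof.* **Step 1: several variables of small degree.** Let $g=\sum_{\mathbf i}g_{\mathbf i}X^{\mathbf i}$ have $v\le r$ variables and degree less than $k$ in each, where $2\le k\le q+1$. We show that evaluating $g$ modulo $P$ on $\{0,\dots,P-1\}^v$ costs $k^{v+1}\log P$.

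We may assume $0\le g_{\mathbf i}<P$. For $\mathbf i\in\{0,\dots,k-1\}^v$, put $[\mathbf i]=\sum_ji_jk^{j-1}$ and $\mathbf i!=\prod_ji_j!$. Let $\omega=((k-1)!)^v$ and $Q=P^{8vk}$. Compute

$$
G=\prod_{j=1}^vE_{k,\,Q^{k^{j-1}}}(X_j)=\sum_{\mathbf i}\frac{\omega}{\mathbf i!}X^{\mathbf i}Q^{k^v-1-[\mathbf i]},
$$

and multiply it by the constant $H=\sum_{\mathbf i}g_{\mathbf i}\,\mathbf i!\,Q^{[\mathbf i]}$.

Expand $GH$ in powers of $Q$. Every coefficient is a nonnegative integer at most $k^v\omega^2P^{vk}\le P^{4vk}<Q$, so no carries occur. The map $\mathbf i\mapsto[\mathbf i]$ is injective, so the coefficient of $Q^{k^v-1}$ is $\omega g(X)$. Therefore

$$
g(X)=\omega^{-1}\big(\lfloor GH/Q^{k^v-1}\rfloor\bmod Q\big).
$$

All numbers involved have $\mathcal O(k^v\log Q)=\mathcal O(k^{v+1}\log P)$ bits.

**Step 2: one variable.** Let $v\ge1$ be least with $q^v\ge D$, so that $q^v\le qD$. Put $X_1=X$ and $X_{j+1}=X_j^q\bmod P$. By Step 1 with one variable and $k=q+1$, each of these costs $q^2\log P$.

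Write the exponents of $h$ in base $q$. Modulo $P$, this expresses $h(X)$ as a polynomial in $X_1,\dots,X_v$ of degree less than $q$ in each. Step 1 evaluates it at cost $q^{v+1}\log P\le q^2D\log P$. ∎

### 3.3 Packed tables

Let $p_1<p_2<\cdots$ be the primes exceeding $q^3$, and let $P_t=p_1\cdots p_t$. The prime $p_t$ is at most the $(t+q^3)$-th prime. For $t\le q^r$, Chebyshev's estimate therefore gives

$$
p_t=\mathcal O(q^4t),\qquad\log P_t=\mathcal O(t\log q)=\mathcal O(qt).\tag{3.2}
$$

For $z\in\mathbb Z^t$, let $\langle z\rangle_k$ be the integer in $[0,P_t^k)$ that is congruent to $z_i$ modulo $p_i^k$ for every $i$. We write $\langle z\rangle=\langle z\rangle_1$ and call the indices $i$ *slots*.

**Lemma 3.3 (Tables and lifting).** *Let $t,k,e,R$ be positive integers at most $q^r$, and put $R_i=\min\{R,p_i\}$. For arbitrary functions $g_i:\{0,\dots,R_i-1\}\to\mathbb Z$, the map*

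$$
\langle z\rangle_k\longmapsto\big\langle(g_i(z_i))_{i\le t}\big\rangle_{ke}\qquad(0\le z_i<R_i)
$$

*costs $q^3e^2Rkt$.*

*Proof.* In $(\mathbb Z/p_i^{ke}\mathbb Z)[X]$, consider the ideals generated by $(X-a)^e$ for $0\le a<R_i$. They are pairwise comaximal, because differences of distinct values of $a$ are units. Hence some polynomial $h_i$ is congruent to $g_i(a)$ modulo $(X-a)^e$ for every $a$. Reducing modulo the monic product of these generators, we may assume $\deg h_i<eR$.

The Chinese remainder theorem, applied to each coefficient, combines the $h_i$ into one $h\in\mathbb Z[X]$ of degree less than $eR$. If $X\equiv z_i\pmod{p_i^k}$, then $p_i^{ke}$ divides $(X-z_i)^e$. Thus $h(X)\equiv g_i(z_i)\pmod{p_i^{ke}}$. Apply Lemma 3.2 with $D=eR$ and $P=P_t^{ke}$, and use (3.2). ∎

A *digit* is an element of $\{0,\dots,q-1\}$. We need two consequences of the lemma.

**Lifting.** Let $k\le q^r$ be a power of $q$. Apply the lemma at most $r$ times, with $R=e=q$ and $g_i(a)=a$. For vectors $z$ of $t$ digits, this shows that

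$$
\langle z\rangle\mapsto\langle z\rangle_k\quad\text{costs}\quad q^5kt.\tag{3.3}
$$

**Digit routines.** A *gate* is an arbitrary map from three digits to one digit. A *digit routine* is a circuit of $\mathcal O(1)$ gates. Represent a fixed-point number by a sign digit and $\mathcal O(1)$ digits in base $q$. The school algorithms for addition, subtraction, multiplication, comparison and truncation are then digit routines. So is selecting one of two numbers according to a flag.

Given packed digit vectors $\langle z\rangle,\langle z'\rangle,\langle z''\rangle$, a linear combination modulo $P_t$ gives $\langle z+qz'+q^2z''\rangle$. Lemma 3.3 with $R=q^3$ and $k=e=1$ then applies a gate in every slot. Hence a digit routine runs in all $t$ slots at cost $q^6t$. Its gates, and in particular its constants, may depend on the slot.

**Lemma 3.4 (Recovering digits).** *Let $t,R\le q^r$ and $y\in\{0,\dots,R-1\}^t$. Computing from $\langle y\rangle_r$ the $r$ packed vectors of base-$q$ digits of $y$ costs $q^7t\min\{R,t\}$.*

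*Proof.* Write $y_i=\sum_{j<r}a_{ij}p_i^j$ with $0\le a_{ij}<\min\{R,p_i\}$, and put $y_i^{(j)}=\lfloor y_i/p_i^j\rfloor$. We use Lemma 3.3 with range bound $\min\{R,p_t\}$.

Suppose $X=\langle y^{(j)}\rangle_{r-j}$ is known. Then $X\bmod P_t=\langle(a_{ij})_i\rangle$, and Lemma 3.3 lifts this to $X'=\langle(a_{ij})_i\rangle_{r-j}$. We have $X-X'\equiv p_iy_i^{(j+1)}\pmod{p_i^{r-j}}$ for every $i$. So $P_t$ divides $X-X'$, and

$$
\frac{P_t}{p_i}\cdot\frac{X-X'}{P_t}\equiv y_i^{(j+1)}\pmod{p_i^{r-j-1}}.
$$

Multiply $(X-X')/P_t$ by a constant that is inverse to $P_t/p_i$ modulo $p_i^r$ for every $i$. Reduction modulo $P_t^{r-j-1}$ gives $\langle y^{(j+1)}\rangle_{r-j-1}$. In this way we obtain $\langle(a_{ij})_i\rangle$ for every $j<r$.

Each base-$q$ digit of $a_{ij}p_i^j$ is a function of $a_{ij}$, so Lemma 3.3 computes it in all slots. A digit routine then adds the $r$ numbers $a_{ij}p_i^j$. The total cost is $q^3t\min\{R,p_t\}+q^6t$, and (3.2) gives the claim. ∎

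### 3.4 Packed matrix multiplication

Fix $n\le q^r$. Pad a vector of $m$ digits with arbitrary digits, and cut it into $n$ blocks of length $\lceil m/n\rceil$. Its *packing* is the list of the $n$ packed blocks.

**Proposition 3.5 (Matrix multiplication).** *Let $U$ be an $m'\times m$ matrix of digits, with $m,m'\le q^r$. Put $s=\lceil m/n\rceil$ and $t=\lceil m'/n\rceil$. A program of width $\mathcal O(n)$, length $\mathcal O(1)$ and word length*

$$
\mathcal O\big(q^9t\,(s+\min\{m,t\})\big)
$$

*maps the packing of any digit vector $z$ to packings of the base-$q$ digits of $Uz$.*

*Proof.* Pad $U$ with zero rows and columns. The entries of $Uz$ are less than $R=mq^2\le q^\rho$, where $\rho=r+2$. Put $P=P_t^\rho$.

**Step 1: lifting the input.** Let $k$ be the least power of $q$ for which $q^k>mqP$. By (3.2), $k=\mathcal O(qt)$. For each input block $z^{(\nu)}=(z_{\nu j})_{j\le s}$, compute $Z_\nu=\langle z^{(\nu)}\rangle_k$. By (3.3), each costs $q^6st$.

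**Step 2: one weight for each block of the matrix.** Take the part of column $(\nu,j)$ of $U$ that lies in output block $\alpha$. Let $u_{\alpha\nu j}\in[0,P)$ be its packed value $\langle\cdot\rangle_\rho$. Define

$$
\theta_{\alpha\nu j}=\frac P{p_j^k}\Big\lceil\frac{p_j^k\,u_{\alpha\nu j}}P\Big\rceil,\qquad\theta_{\alpha\nu}=\sum_{j=1}^s\theta_{\alpha\nu j}.
$$

Then $0\le\theta_{\alpha\nu j}-u_{\alpha\nu j}<P/q^k$, and the difference is zero for padding columns. Moreover, $\theta_{\alpha\nu j}(Z_\nu-z_{\nu j})\in P\mathbb Z$, because $p_j^k$ divides $Z_\nu-z_{\nu j}$. Summing over $\nu$ and $j$ gives

$$
\sum_\nu\theta_{\alpha\nu}Z_\nu\in\sum_{\nu,j}u_{\alpha\nu j}z_{\nu j}+\epsilon+P\mathbb Z,\qquad0\le\epsilon\le\frac{mqP}{q^k}<1.
$$

Packing is linear modulo $P$, so

$$
\Big\lfloor\sum_{\nu=1}^n\theta_{\alpha\nu}Z_\nu\Big\rfloor\bmod P=\big\langle(Uz)^{(\alpha)}\big\rangle_\rho.
$$

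The floor is a single instruction (I1), with denominator $P_s^k$. Its word length is $\mathcal O(k\log P_s)=\mathcal O(q^2st)$.

**Step 3: output digits.** Apply Lemma 3.4, with $\rho$ in place of $r$, to each output block. The cost is $q^7t\min\{mq^2,t\}\le q^9t\min\{m,t\}$. In every step, the $n$ blocks are processed in parallel. ∎

### 3.5 Assembling the network

*Proof of Theorem 2.2.* Implied constants now depend only on $\sigma,A,\eta$. We may assume that $N$ exceeds any such constant, since enlarging $N$ to a constant only changes $C$. Let $q$ be the least power of two with $q\ge N^{\eta/9}$. Then $q^9=\mathcal O(N^\eta)$, and every fixed power of $N$ is $q^{\mathcal O(1)}$.

**Step 1: propagation of errors.** Let $z_0=x\in[0,1]^d$ and $z_\ell=F_\ell(z_{\ell-1})$. For arbitrary vectors $\tilde z_j$, telescoping gives

$$
\|\tilde z_\ell-z_\ell\|_\infty\le N^A\Big(\|\tilde z_0-x\|_\infty+\sum_{j=1}^\ell\|\tilde z_j-F_j(\tilde z_{j-1})\|_\infty\Big).\tag{3.4}
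$$

Taking every $\tilde z_j=0$ shows that $\|z_\ell\|_\infty=\mathcal O(N^{3A})$. Choose $r=\mathcal O(1)$ such that

$$
N^A\le q^r,\qquad\|z_\ell\|_\infty+1\le q^r,\qquad(L+2)N^Aq^{-r}\le\tfrac12N^{-A}.
$$

We will make each term in the parentheses of (3.4) at most $q^{-r}$. By induction, this keeps $\|\tilde z_\ell\|_\infty\le q^r$ and gives output error at most $\frac12N^{-A}$.

**Step 2: the activation as a digit routine.** Let $u$ be a fixed-point number with $\mathcal O(1)$ digits. If $|u|\ge q$, then $\lambda_\pm(u)$ approximates $\sigma(u)$ within $\mathcal O(e^{-cq})$.

If $|u|<q$, truncate $u$ toward zero to a multiple $u_0$ of $1/q$. Use the Taylor polynomial of degree $r$ at $u_0$, taken on the half-line containing $u$. Its error is $\mathcal O(q^{-r-1})$. Its coefficients are $\mathcal O(q)$, and they are determined by the sign of $u$ and the two digits of $u_0$. Each digit of a rounded coefficient is therefore the output of one gate.

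Round all coefficients, including those of $\lambda_\pm$, to a sufficiently large constant number of digits. Evaluate the polynomials, select the appropriate value, and truncate. This is a digit routine. For large $q$, it returns a multiple of $1/K$, where $K=q^{r+2}$, within $\frac12q^{-r}$ of $\sigma(u)$. The same holds for the identity, which we use in the output layer.

**Step 3: the program.** Let $X\in\{0,\dots,K\}^d$ satisfy $\|X-Kx\|_\infty\le1$, and put $\tilde z_0=X/K$. We represent $\tilde z_\ell$ by the packings of the digits of the nonnegative integer vector

$$
\zeta_\ell=K(\tilde z_\ell+q^r\mathbf 1).
$$

For $\ell=0$, instruction (I1) extracts these digits from $X$ with $\mathcal O(d)$ registers. It also packs them, since packing is a fixed linear combination followed by a remainder.

Round the parameters of layer $\ell$ to $\mathcal O(1)$ digits, so that $F_\ell$ changes by at most $\frac12q^{-r}$ on $\{\|z\|_\infty\le q^r\}$. The rounded preactivation equals $q^{-r'}(V\zeta_{\ell-1}+v)$. Here $r'=\mathcal O(1)$, and $V,v$ have integer entries with $\mathcal O(1)$ digits. Write $V=\sum_iq^i(U_i^+-U_i^-)$ with digit matrices $U_i^\pm$.

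Apply Proposition 3.5 to each $U_i^\pm$ and each digit vector of $\zeta_{\ell-1}$. This takes $\mathcal O(1)$ applications. One digit routine then combines the results, adds $v$, applies Step 2, and returns the digits of $\zeta_\ell$. The error in this layer is at most $q^{-r}$, as required.

The output layer has one slot, in which a packed digit equals the digit itself. So $\zeta_{L+1}$ is a linear combination of registers.

The program has width $\mathcal O(n+d)$, length $\mathcal O(L)$ and word length $\mathcal O(b)$, where

$$
b=q^9\max_{1\le\ell\le L+1}t_\ell\big(t_{\ell-1}+\min\{N_{\ell-1},t_\ell\}\big),\qquad t_\ell=\lceil N_\ell/n\rceil.
$$

For $n\le N$ we have $t_\ell\le2N/n$, so $b=\mathcal O(N^{2+\eta}/n^2)$. For $n=1$ we also have $b\le2q^9W=\mathcal O(WN^\eta)$. These are the budgets in (a) and (b).

Lemma 3.1 and an affine rescaling of the output now give a network $\Psi$ with

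$$
|\Psi(X)-\phi(x)|\le\tfrac12N^{-A}\tag{3.5}
$$

for all $X,x$ as above. Since $\mathtt{DTA}$ is bounded, $|\Psi|\le2^{\mathcal O(b)}$ on all of $\mathbb R^d$.

**Step 4: real inputs.** Let $J$ be the power of two with $d<J\le2d$, and let $\delta=1/(4J)$. For $0\le i<J$ and $1\le j\le d$, put $u_{ij}=Kx_j+i/J$. Define

$$
\psi_i(x)=\Psi\big((S_\delta(u_{ij}))_{j\le d}\big),\qquad v_i(x)=\Big(1-\sum_{j=1}^d\big(2-\delta^{-1}\operatorname{dist}(u_{ij},\mathbb Z)\big)_+\Big)_+.
$$

If $v_i(x)>0$, then each $u_{ij}$ is farther than $\delta$ from $\mathbb Z$. The staircases then return $\lfloor u_{ij}\rfloor$, and (3.5) applies to $\psi_i(x)$.

For each $j$, at most one $i$ has $\operatorname{dist}(u_{ij},\mathbb Z)<2\delta$. Since $J>d$, some $v_i(x)$ equals one. The weights

$$
w_i=\min\{1,v_0+\dots+v_i\}-\min\{1,v_0+\dots+v_{i-1}\}
$$

are therefore nonnegative, sum to one, and vanish where $v_i$ does. Hence $\|\sum_iw_i\psi_i-\phi\|_\infty\le\frac12N^{-A}$.

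Since $\operatorname{dist}(u,\mathbb Z)=\tau(2u)/2$, the identities (3.1) compute all $w_i$ exactly at bounded depth and width $\mathcal O(d^2)$. They also carry these values through the later layers.

For the products $w_i\psi_i$, use $4yz=(y+z)^2-(y-z)^2$ together with

$$
\Big|\frac{H^2}{(\ln2)^2}\big(2^{u/H}+2^{-u/H}-2\big)-u^2\Big|\le\frac{u^4}{H^2}\qquad(|u|\le H).
$$

The arguments are at most $2^{\mathcal O(b)}$, and $\log N=\mathcal O(b)$. Take $H=2^{C'b}$ and round $(\ln2)^{-2}$ to $C'b$ binary places, for a large integer constant $C'$. The additional error is then at most $\frac12N^{-A}$.

The resulting network has width $\mathcal O(d(n+d))$, depth $\mathcal O(L)$, and $\mathcal O(b)$ bits per parameter. ∎

## 4 Proofs of Theorem 2.1 and its consequences

We use four results from the literature.

- **(E1)** Li et al. (2026, Theorem 2.5 and its proof). The clipped members of $\mathcal D(n,L,B)$ form a class $\mathcal G$ with $\log\#\mathcal G\le(d+5)Ln^2B$. For $d=1$, its worst-case $L^2$ error over the unit Lipschitz ball is at least $c/(n^2LB)$.
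- **(E2)** Li et al. (2026, Proposition 5.3). In the model of Section 2.4, least squares over a finite class $\mathcal G$ bounded by one has risk at most $4\min_{g\in\mathcal G}\|g-f\|_{L^2(\mu)}^2+C(1+\log\#\mathcal G)/M$. Here $C$ depends only on the noise level.
- **(E3)** Nagler (2026, Theorem 3.1). For $\beta>0$ and $N\ge2$, each member of the unit $\beta$-Hölder ball on $[0,1]^d$ is uniformly within $C(N^2\log N)^{-\beta/d}$ of a ReLU network of width $CN$ and depth $C$, with parameters in $[-1,1]$. Here $C=C(\beta,d)$.
- **(E4)** Siegel and Xu (2024). Let $d\ge2$ and $\gamma=\frac12+\frac3{2d}$. Each $f\in\mathcal B$ is within $C_dm^{-\gamma}$, in $L^2(\Omega)$, of a linear combination of $m$ functions (2.2) whose coefficients have $\ell^1$ norm at most $C_d$. A cover of $\mathcal B$ by $2^m$ balls in $L^2(\Omega)$ needs radius at least $c_dm^{-\gamma}$.

### 4.1 The ternary endpoint

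Theorem 2.2 requires $B\gtrsim N^\eta$. A direct construction covers smaller bit budgets.

**Lemma 4.1.** *In the setting of Theorem 2.1, $\operatorname{clip}\phi$ is uniformly within $N^{-A}$ of a member of $\mathcal D(CN^{1+\eta},C,2)$.*

*Proof.* Constants depend on $\sigma,d,L,A,\eta$, and we may assume $N$ is large. Let $q$ be the least power of two with $q\ge N^{\eta/2}$.

**Step 1: reduction to ReLU.** Let $T$ be a large multiple of $\log N$, and put $g(v)=(\sigma-\lambda_+)(Tv)$ on $[0,1]$. For a fixed integer $\beta$, the derivatives of $g$ up to order $\beta$ are $\mathcal O(T^\beta)$. By (E3), a ReLU network of width $\mathcal O(q)$ and bounded depth approximates $g$ within $\mathcal O(T^\beta q^{-2\beta})$. Uniformly in $u\in\mathbb R$,

$$
\sigma(u_+)=\lambda_+(u_+)+g\big(\min\{u_+,T\}/T\big)+\mathcal O(e^{-cT}).
$$

Treat the negative half-line in the same way, and use $\sigma(u)=\sigma(u_+)+\sigma(-(-u)_+)-\sigma(0)$. With $\beta$ and $T/\log N$ large, this approximates $\sigma$ on $\mathbb R$ within any prescribed power of $1/N$.

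Substitute this approximation into $\phi$ and append the clipping map. At bounded depth, errors in activations, parameters and inputs are amplified by at most $N^{\mathcal O(1)}$. We thus obtain a ReLU network $\tilde\phi$ of width $\mathcal O(qN)$ and bounded depth, whose parameters are multiples of $2^{-K}$ of size $N^{\mathcal O(1)}$, with $K=\mathcal O(\log N)$. It satisfies

$$
|\tilde\phi(\tilde x)-\operatorname{clip}\phi(x)|\le N^{-A}\quad\text{whenever }x\in[0,1]^d,\ \|\tilde x-x\|_\infty\le2^{-K}.
$$

We treat its biases as weights on a coordinate equal to one, carried through all layers. We also append a layer computing $(\tilde\phi)_+$ and $(-\tilde\phi)_+$.

**Step 2: scaling the input down.** Round a Taylor polynomial of $\log_2$ at $3/2$ and add a small constant. This gives a polynomial $h$ of degree $\mathcal O(K)$ with

$$
0\le h(2^u)-u\le2^{-K}\qquad(0\le u\le1).
$$

Its coefficients are dyadic, with $\mathcal O(K)$ bits on each side of the binary point.

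Let $K'$ be a large constant multiple of $K$. Expanding the coefficients in binary writes $2^{-K'}h(2^u)$ as a signed sum of $\mathcal O(K^2)$ terms

$$
2^{iu-j}=1+\mathtt{DTA}(iu-j),\qquad0\le i\le j=\mathcal O(K).
$$

Since $\mathtt{DTA}$ is the identity on $[0,1]$, a layer can supply copies of $u$ and of $1$. Each argument $iu-j$ is a signed sum of distinct copies. A ternary network of width $\mathcal O(K^2)$ therefore produces $2^{-K'}(\tilde x,1)$, where $\tilde x_l=h(2^{x_l})\ge0$.

**Step 3: the layers.** Suppose the network holds $\epsilon z$, where $z\ge0$ is the input to a layer of $\tilde\phi$ with matrix $\mathbf W$. Write $2^K\mathbf W=V^+-V^-$, where $V^\pm$ have nonnegative integer entries less than $q^r$ and $r=\mathcal O(1)$.

Summing $q$ copies multiplies a value by $q$. So $r$ layers of width $\mathcal O(q^2N)$ produce $q$ copies of each vector $q^j\epsilon z$, $0\le j<r$. The coordinates of $a=V^+\epsilon z$ and $a'=V^-\epsilon z$ are sums of distinct copies. Finally,

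$$
a-a'+1-\mathtt{DTA}(1+a-a')=2(a-a')_+=2^{K+1}\epsilon\,(\mathbf Wz)_+.
$$

All carried values are nonnegative and at most $2^{-K'}N^{\mathcal O(1)}$, with an exponent independent of $K'$. For large $K'/K$ they lie in $[0,1/2]$, which justifies these identities.

At the end we hold $\epsilon(\pm\tilde\phi)_+$, for a power of two $\epsilon\in[2^{-K'},1/2]$. A bounded number of copying layers amplifies these to $\frac12(\pm\tilde\phi)_+\in[0,1]$. A signed sum of two copies of each gives $\tilde\phi$. ∎

### 4.2 Proof of Theorem 2.1

We may assume $N\ge d$. At fixed depth, $\kappa(\phi)\le N^{A'}$ for a constant $A'\ge A$. Apply Theorem 2.2(a) with $A'$ and $\eta'=\eta/3$, and Lemma 4.1 with $\eta'$. Since clipping is $1$-Lipschitz, there is a constant $C_1$ such that a suitable $\psi$ exists in each of the classes

$$
\mathcal D\big(C_1m,\ C_1,\ C_1N^{2+\eta'}/m^2\big)\quad(1\le m\le N),\qquad\mathcal D\big(C_1N^{1+\eta'},\ C_1,\ 2\big).
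$$

If $n\ge C_1N^{1+\eta'}$, use the last class. Otherwise take $m=\min\{N,\lfloor n/C_1\rfloor\}$, so that $n\le2C_1mN^{\eta'}$. With $C=4C_1^3$, condition (2.1) gives $m\ge1$ and $B\ge C_1N^{2+\eta'}/m^2$. So the first class is contained in $\mathcal D(n,C,B)$. ∎

### 4.3 Proofs of Proposition 2.3 and Corollaries 2.4–2.6

*Proof of Proposition 2.3.* By (E3), the networks $\phi$ approximate the unit Lipschitz ball within $\mathcal O(1/(N^2\log N))$. The simulation error $N^{-3}$ is of smaller order, so the clipped members of $\mathcal D(n,L',B)$ do the same. Compare this with the lower bound in (E1). ∎

*Proof of Corollary 2.4.* Increase $A$ so that $A\ge2\gamma$, and choose $\eta$ with $2\gamma/(2+\eta)\ge\gamma'$. Apply Theorem 2.1 with $N=\lfloor(n^2B/C)^{1/(2+\eta)}\rfloor$. Clipping does not increase the distance to $f$, so the error is at most $(C_0+1)N^{-2\gamma}$. If $N<2$, then $n^2B$ is bounded and the zero network suffices.

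For compositions, approximate each coordinate by (E3) and truncate its values to $[0,1]$. The maps being composed are Lipschitz, so the total error at width $N$ is $\mathcal O(N^{-2\beta/k})$.

Conversely, the class contains $(1+g)/2$ for every $g$ in the unit $\beta$-Hölder ball in $k$ variables. Its uniform metric entropy is therefore at least of order $\varepsilon^{-k/\beta}$ (Kolmogorov and Tikhomirov, 1961). The count in (E1) then excludes any larger exponent in the uniform norm. ∎

*Proof of Corollary 2.5.* (a) Approximate $f$ within $\varepsilon/6$ by a convex combination of the functions (2.2). Sample $m=\lceil9/\varepsilon^2\rceil$ of its terms independently, according to their weights. This is Maurey's argument: their average has expected squared $L^2(\mu)$ error at most $1/m$. Hence some average $\phi$ is within $\varepsilon/2$ of $f$.

This $\phi$ is a ReLU network with one hidden layer, $W=dm$ and $\kappa(\phi)\le3\sqrt d$. Apply Theorem 2.2(b) with $N=dm$ and $A=1$. The additional error is $1/N\le\varepsilon/2$.

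(b) The $m$-term approximants in (E4) have $W=dm$ and $\kappa=\mathcal O_d(1)$. Apply Theorem 2.2(b) with $A=2$ and $N$ a constant multiple of $m$. This gives error $\mathcal O(m^{-\gamma})$ with $B=\mathcal O(m^{1+\eta})$, and we choose $\eta$ so that $\gamma/(1+\eta)\ge\gamma'$.

At fixed width and depth, (E1) allows only $2^{\mathcal O(B)}$ clipped functions. The covering bound in (E4) gives the lower bound. ∎

*Proof of Corollary 2.6.* For each $\phi$, Theorem 2.1 gives a clipped network $g$ with

$$
\|g-f\|_{L^2(\mu)}^2\le2\|\phi-f\|_{L^2(\mu)}^2+2N^{-2A}.
$$

Insert this and the count in (E1) into (E2). For the last assertion, the same argument with Corollary 2.4 or 2.5(b) bounds the risk by $\mathcal O\big((n^2B)^{-2\gamma'}+n^2B/M\big)$. The stated choice balances the two terms. ∎

## 5 Conclusion

The exchange of width for precision is not special to Hölder balls or to table lookup. With one elementary Lipschitz activation, a budget $n^2B$ of order $N^{2+\eta}$ reproduces every standard fixed-depth network of width $N$ with polynomially bounded parameters, however the budget is divided between width and bits. Approximation and regression exponents transfer accordingly, including those that avoid the curse of dimensionality.

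Three limitations remain. We do not know whether the factor $N^\eta$ can be reduced to $\log N$ at fixed depth, and our architectures grow as $\eta\to0$. Our budgets count all entries of the weight matrices, and it is open whether a sparse network can be simulated with a number of bits nearly linear in its nonzero weights. Finally, the results concern representation and statistical risk under exact evaluation, and give no efficient training algorithm.
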